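# Tight iteration bounds for structured trust region algorithms with exact steps on the chained Rosenbrock function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured trust region algorithm keeps a separate radius for each element of a partially separable function. We ask how many iterations the best possible radii can save on a standard test problem: the chained Rosenbrock function of $n$ variables, started at the origin and modeled with exact first and second derivatives.

We first prove lower bounds that hold for all radii. If the subproblems are solved exactly and a step must achieve a quarter of its predicted decrease, at least $0.42(n-1)$ iterations are needed to come within $1/2$ of the minimizer in the maximum norm. If any decrease is accepted, at least $(n-1)/2$ are needed for $n\le 14400$. We also prove a bound of order $n/\log A$ for two-dimensional subspace steps that decrease the model and the function, provided their components and coefficients are bounded by $A$, where $2\le A\le n^{1/4}$.

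We then construct radii, one per coordinate, that attain the optimal order for exact steps. For an acceptance threshold $\mu\in[0,1/2]$ and a fixed accuracy, the least number of iterations is $\Theta(n/\log\min\{n,1/\mu\})$.

**Key words.** trust region algorithm, partial separability, structured problem, lower bound, chained Rosenbrock function

**AMS subject classifications.** 90C30, 65K05, 90C60

## 1. Introduction

A trust region algorithm obtains its step from a quadratic model, restricted to a region around the current point. It accepts the step if the ratio $r_k$ of actual to predicted decrease passes a threshold $\mu$. When the objective is a sum of element functions with few variables each, every element can have its own radius. Such *structured* algorithms were analyzed in [5] and are still being developed [10]. They differ largely in how the radii are updated.

Shahabuddin [13] compares three structured algorithms, under several update criteria, with a single trust region algorithm. One test problem there is FLETCHCR from CUTE [1], the chained Rosenbrock problem of [7]. The formula is not printed in [13], and we take the usual one:

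$$(P)\qquad \min_{x\in\Re^n} f(x)=\sum_{i=1}^{n-1}f_i(x),\qquad f_i(x)=100(x_{i+1}-x_i^2)^2+(1-x_i)^2 .$$

The standard starting point is the origin, where $f=n-1$. The global minimizer is $\mathbf 1=(1,\dots,1)$.

In Table 3.1 of [13], the single trust region algorithm takes 191, 543, 881 and 1766 iterations for $n=100$, 300, 500 and 1000. The nine structured variants take between 1735 and 1865 for $n=1000$. The report also observes that accepting every decrease, that is, taking $\mu=0$, saves iterations. Could a better update mechanism remove the growth in $n$? And how much can the weaker acceptance test gain?

We answer both questions for exact solutions of the subproblem, even if the radii are chosen with full knowledge of $f$. The least number of iterations has order

$$\frac{n}{\log\min\{n,1/\mu\}}$$

for $0\le\mu\le1/2$ and a fixed accuracy (Theorem 3.9). Thus the count is linear for every fixed positive threshold, and $\mu=0$ gains exactly a logarithmic factor. For $n=1000$ at least 500 iterations are needed. The code in [13] uses subspace steps rather than exact ones. For these we prove a separate bound, under a boundedness assumption and without an explicit constant (Theorem 2.10).

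The known lower bounds for Newton-type methods [3], and for general algorithms [2], [12], use functions built for the purpose and depending on the accuracy. Upper bounds for partially separable problems are in [4]. The closest result on a prescribed function is that of Jarre [8], who shows that piecewise linear descent paths on Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. That argument uses the oscillations of Chebyshev polynomials, which are absent from $(P)$. The stationary points of $(P)$ are studied in [9]. The growth of iteration counts on $(P)$ is familiar in practice, but we know of no earlier proof that it must occur.

Two ideas come from earlier work. Limiting progress along a chain of variables is the basis of the lower bounds in [11] and [2]. Exponential decay along a chain is known for inverses of band matrices [6] and for solutions of sparse nonlinear programs [14]. Decay alone loses a factor $\log n$ here, because a long step can reach many variables. We remove this loss by charging the largest value that each variable ever takes to the decreases predicted during the run.

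Section 2 gives the lower bounds. Section 3 constructs matching radii, and Section 4 discusses the limits of the results.

## 2. Lower Bounds for Arbitrary Radii

Unsuccessful iterations do not change the point, so we count only successful ones. Thus $x_{k+1}=x_k+s_k$, and

$$m_k(s)=g_k^Ts+\tfrac12s^TB_ks,\qquad g_k=\nabla f(x_k),\qquad B_k=\nabla^2f(x_k),$$

$$\delta f_k=f(x_k)-f(x_{k+1}),\qquad \delta m_k=-m_k(s_k),\qquad r_k=\delta f_k/\delta m_k .$$

Within one iteration we drop $k$ and write $y=x+s$. Subscripts then denote components. We assume $n\ge2$, write $t_+=\max(t,0)$, and set $1/0=\infty$.

*Derivatives.* The Hessian is tridiagonal, with $B_{i,i+1}=-400x_i$. For $1<i<n$,

$$g_i=200(x_i-x_{i-1}^2)+400x_i(x_i^2-x_{i+1})+2(x_i-1),\qquad B_{ii}=202+1200x_i^2-400x_{i+1}.\tag{2.1}$$

For $i=1$ the first term of $g_i$ is absent and 202 becomes 2. Also $g_n=200(x_n-x_{n-1}^2)$ and $B_{nn}=200$.

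Let $\ell(y)=g+B(y-x)$ be the gradient of the model at the new point. For $1<i<n$,

$$\frac{\ell_i(y)}{200}=1.01y_i-0.01+x_i^2(6y_i-4x_i)+x_{i-1}(x_{i-1}-2y_{i-1})-2x_{i+1}y_i-2x_i(y_{i+1}-x_{i+1}),\tag{2.2}$$

and $\ell_n(y)/200=y_n+x_{n-1}(x_{n-1}-2y_{n-1})$.

Call two steps *separated* if their supports are disjoint and contain no pair of adjacent indices, one from each. Both $\delta f$ and $\delta m$ are additive over separated steps.

### 2.1. Accurate solutions of the subproblem

We state the conditions on the step without mentioning radii.

DEFINITION 2.1. *The* box of $s$ *is $Q(s)=\{v:|v_i|\le|s_i|\text{ for all }i\}$. We put $D_k=\max\{-m_k(v):v\in Q(s_k)\}\ge0$.*

Assumption 2.2. *For some $\mu\in[0,1]$, every iteration satisfies*

$$s_i\,\ell_i(y)\le|s_i|/5\quad\text{for all } i,\tag{2.3}$$

$$\delta f\ge\mu D.\tag{2.4}$$

This assumption covers the following cases.

1. Suppose that $s$ globally minimizes $m$ over a region containing $Q(s)$. Shrinking $s_i$ cannot lower the model, so $s_i\ell_i(y)\le0$. Also $D=\delta m$, so (2.4) is the usual acceptance test.
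2. Balls, boxes and intersections of cylinders over coordinate subspaces, all centered at zero, contain the box of each of their points. The elements of $(P)$ have coordinate subspaces as range spaces. Hence both subproblems of [13] are covered when solved exactly, with any radii. So is the doubly-constrained algorithm of [13], which chooses between the two solutions.
3. An inexact step is covered if it meets the tolerance (2.3) and achieves a fixed fraction of the optimal model decrease. That fraction multiplies $\mu$.

We first show that a tail of small components can shrink quickly only if some component becomes very large.

LEMMA 2.3. *Let $a=1/50$. Suppose that $j<n$, that $|x_i|\le a$ for all $i\ge j$, and that (2.3) holds. Put $z_i=(|y_i|-a)_+$. If $l>j$ is the last index with $z_l>0$, then*

$$z_{i-1}\ge24z_i+0.16\qquad(j<i\le l).\tag{2.5}$$

*In particular, if $L=l-j+1\ge3$, then $|y_j|\ge4\cdot24^{L-3}$.*

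Proof. Let $\bar y$ be the projection of $y$ onto $[-a,a]^n$, and set $z_{n+1}=0$. Take $i>j$ with $z_i>0$, and let $\sigma$ be the sign of $y_i$. Then $s_i$ has sign $\sigma$, so $\sigma\ell_i(y)\le0.2$.

For $i<n$, evaluate (2.2) at $\bar y$, where $\bar y_i=\sigma a$. The term $x_i^2(6\bar y_i-4x_i)$ is zero or has sign $\sigma$. The next term lies in $[-a^2,3a^2]$. The last two together have absolute value at most $6a^2$. Hence, for either sign,

$$\sigma\ell_i(\bar y)\ge200(1.01a-0.01-7a^2)=1.48 .$$

For $i=n$ we have $\sigma\ell_n(\bar y)\ge200(a-3a^2)>1.48$. Since $B_{ii}\ge194$ and $|B_{i,i\pm1}|\le8$,

$$0.2\ge\sigma\ell_i(y)\ge1.48+194z_i-8(z_{i-1}+z_{i+1}).$$

Thus $z_{i-1}+z_{i+1}\ge24.25z_i+0.16$. Downward induction from $i=l$ gives (2.5), because $z_{i+1}\le z_i/24$ at each stage. Finally, if $L\ge3$, then $z_{l-1}\ge0.16$, $z_{l-2}\ge4$, and each further index contributes a factor of at least 24. ∎

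*Large components.* A large component may have zero partial derivative, so moving it need not produce any predicted decrease. We therefore work with components that are nearly as large as their neighbors.

DEFINITION 2.4. *The* excess *of component $i$ is $e_i(x)=(|x_i|-1)_+$. An index $p$ is a* peak *of $x$ if $e_p>0$ and each neighboring index has excess at most $1.1e_p$. The* envelope *of $x$ is*

$$u_i(x)=\max_p\,1.1^{-|i-p|}e_p(x).$$

Clearly $u_i\ge e_i$. If $u_i>0$, every maximizing index $p$ is a peak, as a comparison with $p\pm1$ shows. We will use the sums

$$\sum_{d\in\mathbb Z}1.1^{-4|d|}<5.4,\qquad\sum_{d\in\mathbb Z}1.1^{-2|d|}<11.\tag{2.6}$$

LEMMA 2.5. *Let $p<n$ be a peak of $x$. Then $f_p(x)\ge100e_p^4$. Let $q(t)$ be the model value of the step that changes only $x_p$, by $-t\,\mathrm{sign}(x_p)$. Then $q$ is strictly decreasing on $[-e_p/16,e_p/16]$, and*

$$-q(t)\ge60\,e_px_p^2\,t\qquad(0\le t\le e_p/16).$$

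Proof. Write $e=e_p$. The neighbors of $x_p$ have absolute value at most $1+1.1e$. So $x_p^2-x_{p+1}\ge0.9e+e^2$, which gives the first claim. By (2.1),

$$\frac{\mathrm{sign}(x_p)\,g_p}{200}\ge-1.2e-1.21e^2+2(1+e)(0.9e+e^2)=0.6e+2.59e^2+2e^3\ge0.6\,e\,x_p^2 .$$

This also holds for $p=1$. Thus $q'(0)\le-120ex_p^2$. Moreover $|q''|=|B_{pp}|\le1802x_p^2$. The remaining claims follow from $1802/16<120$ and $901/16<60$. ∎

LEMMA 2.6. *Suppose that (2.4) holds with $0<\mu\le1$, and that $n$ is not a peak of any of the iterates $x_0,\dots,x_T$. Then*

$$\sum_{i=1}^n\ \max_{0\le k\le T}e_i(x_k)^4\le\frac{3f(x_0)}{\mu}.$$

Proof. Consider one iteration. For each peak $p$ of $x$ let $e_p=e_p(x)$ and $t_p=\min(|s_p|,e_p/16)$. Moving every odd peak toward zero by $t_p$ gives a step in $Q(s)$ whose parts are separated. The same is true of the even peaks. Lemma 2.5 and $x_p^2\ge e_p^2$ therefore give

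$$60\sum_{p\text{ peak}}e_p^3t_p\le2D .$$

Suppose that $u_i(x)>0$ is attained at $p$. Then $u_i(y)\ge1.1^{-|i-p|}(e_p-|s_p|)_+$, and so

$$u_i(x)^4-u_i(y)^4\le1.1^{-4|i-p|}\min(4e_p^3|s_p|,\,e_p^4)\le1.1^{-4|i-p|}\cdot16e_p^3t_p .$$

Summing over $i$ with (2.6), we obtain

$$\sum_i\big(u_i(x)^4-u_i(y)^4\big)_+\le\frac{5.4\cdot16\cdot2}{60}\,D\le\frac{3\,\delta f}{\mu}.$$

At the last iterate, (2.6) and the first claim of Lemma 2.5 give $\sum_iu_i(x_T)^4\le0.054f(x_T)$.

The maximum of a finite sequence is at most its last term plus the sum of its decreases. Applying this to each sequence $u_i(x_k)^4$ bounds the required sum by

$$0.054f(x_T)+\frac{3}{\mu}\big(f(x_0)-f(x_T)\big)\le\frac{3f(x_0)}{\mu}.\qquad∎$$

We can now prove the lower bound. It holds for every starting point with a tail of small components.

THEOREM 2.7. *Let Assumption 2.2 hold. Suppose that the components of $x_0$ with index at least $j_0$ lie in $[-1/50,1/50]$, where $j_0<n$. Given an integer $h\ge0$, put*

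$$R=\begin{cases}0&\text{if } f(x_0)<14400\cdot24^{4h},\\ f(x_0)/(27\mu\,24^{4h})&\text{otherwise.}\end{cases}$$

*If $\nu_k:=n-j_0-R-(h+2)k$ is positive, then $f(x_k)\ge0.96\,\nu_k$ and $\|x_k-\mathbf 1\|_\infty\ge0.98$.*

Proof. Define $j_{t+1}$ as the least $j\in[j_t,n+1]$ such that all components of $x_{t+1}$ with index at least $j$ lie in $[-1/50,1/50]$. Put $L_t=j_{t+1}-j_t$. Let $T$ be the first $t\le k$ with $j_t\ge n$, or $T=k$ if there is none.

Lemma 2.3 applies at each iteration $t<T$. The index $n$ is not a peak of $x_0$. It is not a peak of $x_1,\dots,x_T$ either, since $e_n(y)>0$ and (2.5) imply $e_{n-1}(y)>24e_n(y)$.

Suppose first that $f(x_0)<14400\cdot24^{4h}$. If $t<T$ and $L_t\ge3$, then $Y=\|x_{t+1}\|_\infty\ge4\cdot24^{L_t-3}$. An index attaining $Y$ is a peak, so it is less than $n$. Hence

$$f(x_0)\ge f(x_{t+1})\ge100(Y^2-Y)^2\ge100\big(\tfrac34Y^2\big)^2\ge14400\cdot24^{4(L_t-3)} .$$

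Thus $L_t\le h+2$ for all $t<T$.

In the other case $\mu>0$, since $\nu_k>0$. The iterations with $L_t\ge3$ have distinct indices $j_t$, and $e_{j_t}(x_{t+1})\ge3\cdot24^{L_t-3}$ for each of them. By Lemma 2.6,

$$\sum_{t<T,\ L_t\ge3}24^{4(L_t-3)}\le\frac{f(x_0)}{27\mu}.$$

For integers $L\ge3$ we have $(L-h-2)_+\le24^{4(L-3-h)}$. So $\sum_{t<T}(L_t-h-2)_+\le R$.

In both cases $j_T\le j_0+(h+2)k+R=n-\nu_k<n$. Hence $T=k$. Each of the $n-j_k\ge\nu_k$ indices $i=j_k,\dots,n-1$ has its component at distance at least $0.98$ from 1, and contributes at least $0.98^2$ to $f(x_k)$. ∎

COROLLARY 2.8. *Let $x_0=0$ and let Assumption 2.2 hold. If $\|x_k-\mathbf 1\|_\infty\le1/2$, then:*

(a) *$k\ge0.42(n-1)$ if $\mu\ge1/4$.*

(b) *For every $\mu\ge0$, $k\ge(n-1)/2$ if $n\le14400$, and $k\ge(n-1)/3$ if $n\le4\cdot10^9$.*

(c) *$k\ge c\,n/\log\min\{n,1/\mu\}$ if $\mu\le1/2$, where $c>0$ is an absolute constant.*

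Proof. We have $j_0=1$, $f(x_0)=n-1$ and $\nu_k\le0$. For (a), take $h=0$, so that $R\le4(n-1)/27$. For (b), take $h=0$ and $h=1$. For (c), take the least $h$ with $24^{4h}\ge\min\{n,1/\mu\}$, so that $R\le(n-1)/27$. ∎

### 2.2. Subspace steps

The code in [13] searches a plane spanned by the gradient and a second direction. This is either the Newton direction or a direction of nonpositive curvature from an interrupted Cholesky factorization. Such steps need not satisfy (2.3), so we treat them separately.

Assumption 2.9. *In every iteration $\delta f\ge0$, $\delta m\ge0$, $\|s\|_\infty\le A$, and $s=\alpha g+w$ with $|\alpha|\le A$. Either*

(i) *$Bw=-\beta g$ with $|\beta|\le A$, or*

(ii) *$w_i(Bw)_i\le0$ for all $i$.*

Case (i) includes dogleg and double dogleg steps with bounded coefficients. Case (ii) includes eigenvectors with nonpositive eigenvalue. It also includes multiples of the usual Cholesky direction. Indeed, if the first nonpositive pivot has index $p$, that direction has $(Bw)_i=0$ for $i<p$, $w_p(Bw)_p\le0$, and $w_i=0$ for $i>p$. The bound $A$ is an additional hypothesis, which the code in [13] does not enforce.

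THEOREM 2.10. *There is an absolute constant $c>0$ with the following property. If $n\ge1000$, $2\le A\le n^{1/4}$, $x_0=0$, and Assumption 2.9 holds, then $f(x_k)\ge0.9n$ for all $k\le c\,n/\log A$.*

Proof. Let $d_i=\min(i-1,n-i)$. Let $\phi(t)=(1-t)^2(1+100t^2)$, the value of an element when both its variables equal $t$. Fix a small absolute constant $\eta\in(0,10^{-3}]$ and an integer $L\ge1$, both chosen below. All constants implied by $O(\cdot)$ are absolute.

We claim that whenever $kL\le0.004n$, there is a number $t$ with $|t|\le0.03$ such that $x=x_k$ satisfies

$$|x_i-t|\le\eta\,2^{kL-d_i}\qquad\text{whenever } d_i\ge kL.\tag{2.7}$$

This gives $f(x_k)\ge0.99n\cdot0.969^2>0.9n$. The claim holds for $k=0$. Assume it for $k$, with $(k+1)L\le0.004n$.

*The middle components stay nearly equal.* Let $W=\{i:d_i>kL\}$ and $\omega_i=2^{kL-d_i}$. For $i\in W$, (2.1) and (2.7) give

$$g_i=\phi'(t)+O(\omega_i),\qquad(B\mathbf 1)_i=\phi''(t)+O(\omega_i),\qquad B_{ii}\ge189,\qquad|B_{i,i\pm1}|\le13 .$$

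Also $\phi''(t)\ge166$. Put $\tau=-\beta\phi'(t)/\phi''(t)$ in case (i) and $\tau=0$ in case (ii), and let $v=w-\tau\mathbf 1$. On $W$ we have $(Bv)_i=O(A\omega_i)$ in case (i), and $v_i(Bv)_i\le0$ in case (ii). Either way,

$$|v_i|\le\tfrac18\big(|v_{i-1}|+|v_{i+1}|\big)+O(A\omega_i)\qquad(i\in W).$$

Let $V=\max_{i\in W}|v_i|/\omega_i$. At an endpoint of $W$ we have $\omega_i=1/2$ and $v_i=s_i-\alpha g_i-\tau=O(A)$. If the maximum is attained elsewhere, then $V\le V/2+O(A)$, because $\omega_{i\pm1}\le2\omega_i$. So $V=O(A)$.

With $t'=t+\alpha\phi'(t)+\tau$, it follows that $|y_i-t'|\le CA\omega_i$ on $W$, for an absolute $C\ge1$. Choose $L=\lceil\log_2(CA/\eta)\rceil$. Then (2.7) holds for $k+1$ with $t'$ in place of $t$.

*Their common value stays small.* The set $I$ of indices $i$ with $d_i,d_{i+1}\ge(k+1)L$ has at least $0.99n$ members. Since $f(y)<n$, some $i\in I$ has $f_i(y)\le1/0.99$. Hence $|t'|\le3$, and $\phi(t')\le1.02$ if $\eta$ is small enough.

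The only local minima of $\phi$ are at 1 and near $0.0102$. Its values at $-0.03$, $0.03$ and $0.85$ exceed $1.02$. So either $|t'|\le0.03$ or $t'>0.85$. We exclude the second possibility.

Put $\rho_i=x_{i+1}-x_i^2$. Expanding each element to second order gives

$$f(x)+m(s)=\sum_{i<n}\Big[100(y_{i+1}-2x_iy_i+x_i^2)^2+(1-y_i)^2-200\rho_is_i^2\Big].\tag{2.8}$$

Suppose $t'>0.85$. For $i\in I$ and small $\eta$, we have $y_{i+1}-2x_iy_i+x_i^2\ge0.85\cdot0.94-O(\eta)\ge0.79$. The first terms in (2.8) therefore total at least $61n$.

To bound the last terms, note that $100\|\rho\|^2\le n-0.99n\cdot0.969^2$, so $\|\rho\|\le0.027\sqrt n$. The identity $x_i^2=1-(1-x_{i+1})-\rho_i$ and the bound $f(x)<n$ give

$$\Big(\sum_{i\le n-2}x_i^4\Big)^{1/2}\le2.1\sqrt n ,$$

and the same holds for $y$. Since $s_i^2\le2x_i^2+2y_i^2$ and $s_{n-1}^4\le A^4\le n$, we get $(\sum_{i<n}s_i^4)^{1/2}\le8.5\sqrt n$. By the Cauchy–Schwarz inequality, $200\sum_i\rho_is_i^2\le46n$.

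Thus $f(x)+m(s)\ge15n$, contrary to $f(x)<n$ and $m(s)\le0$. This proves the claim, and $L=O(\log A)$ gives the theorem. ∎

## 3. Radii that Attain the Lower Bound

We now show that Corollary 2.8(c) has the right order. The trust regions are boxes with one radius for each coordinate.

DEFINITION 3.1. *Consider all runs from $x_0=0$ in which each step globally minimizes the model over a box $\{s:|s_i|\le\Delta_{i,k}\}$ with positive radii, and satisfies $r_k>\mu$. Let $N(n,\mu,\epsilon)$ be the least $k$ for which such a run has $\|x_k-\mathbf 1\|_\infty\le\epsilon$.*

DEFINITION 3.2. *A nonzero step $s$ is a* corner step *if it is the only global minimizer of the model over $Q(s)$.*

A sum of separated corner steps is a corner step.

It suffices to construct a finite sequence of corner steps with $r_k>\mu$ that ends within $\epsilon/2$ of $\mathbf 1$. To see this, use the absolute values of their components as radii, and replace zero radii by a small positive number. As this number tends to zero, induction on $k$ and uniqueness show that the exact minimizers converge to the constructed steps. The strict inequalities $r_k>\mu$ therefore persist.

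### 3.1. Short steps

We first obtain a linear bound by staying in the unit cube.

LEMMA 3.3. *If $x\in[0,1]^n$, then $\|x-\mathbf 1\|_\infty\le6\|g\|_\infty$.*

Proof. Let $\gamma=\|g\|_\infty$. We may assume $\gamma\le1/6$. Put $b_i=1-x_i$, $P_0=0$ and $P_i=200(x_i^2-x_{i+1})$. Then $|P_{n-1}|=|g_n|\le\gamma$, and

$$2x_iP_i=P_{i-1}+2b_i+g_i\qquad(i<n).$$

As long as $b_1,\dots,b_i\le3\gamma/2$, we have $x_i\ge3/4$, and induction gives $P_i\ge-2\gamma$.

Suppose that $i<n$ is the first index with $b_i>3\gamma/2$. Then $2x_iP_i\ge2b_i-3\gamma>0$. So $P_i\ge b_i-3\gamma/2>0$, which implies $b_{i+1}>b_i$. The same argument now applies at every later index below $n$. Hence $b_i\le\dots\le b_{n-1}\le P_{n-1}+3\gamma/2\le5\gamma/2$.

In all cases $b_i\le5\gamma/2$ for $i<n$. Finally, $b_n=1-x_{n-1}^2+P_{n-1}/200\le6\gamma$. ∎

LEMMA 3.4. *For $0\le\mu\le1/2$ and $0<\epsilon\le1/2$, we have $N(n,\mu,\epsilon)=O(n/\epsilon^2)$.*

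Proof. Let $\eta=1/3000$. At $x\in[0,1]^n$, choose the odd or the even indices, whichever give the larger sum $G$ of the $g_i^2$. Set $s_i=-\eta g_i$ on these indices and $s_i=0$ elsewhere.

On the cube $|B_{ii}|\le1402$, so $x_i-\eta g_i$ increases with $x_i$. Also $g_i\le0$ when $x_i=0$, and $g_i\ge0$ when $x_i=1$. Hence $y$ lies in the cube.

The model is separable on $Q(s)$ and strictly monotone in each moving component, so $s$ is a corner step. Both $\delta f$ and $\delta m$ lie between $(1-701\eta)\eta G$ and $(1+701\eta)\eta G$. Thus $r>0.6$ and $\delta f\ge\eta\|g\|^2/3$.

By Lemma 3.3, $\|g\|\ge\epsilon/12$ until $x$ is within $\epsilon/2$ of $\mathbf 1$. Since $f(0)=n-1$ and $f\ge0$, the bound follows. ∎

### 3.2. Long steps

For small $\mu$ we advance $L$ variables in each iteration. Lemma 2.3 shows that this must create large components. We offset the resulting increase in $f$ by reducing, in the same iteration, large components created earlier.

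Fix an integer $L\ge1$, and put $K=200^L$ and $b=1/200$.

LEMMA 3.5. *The following are corner steps. Components not mentioned stay fixed.*

(a) *(Push.) If $x_j\ge1$ and $x_{j+1}=x_{j+2}=b$, raise $x_{j+1}$ to any value at most $1.005x_j$.*

(b) *(Jump.) Suppose that $x_j=K$, $1\le l\le L$ and $j+l<n$. Suppose also that $x_{j+1},\dots,x_{j+l}\in[b,0.009]$ and $x_{j+l+1}\in[0,0.009]$. Raise $x_{j+i}$ to $200^{l-i}K$ for $i=1,\dots,l$.*

(c) *(Relaxation.) If $x_{i-1}=x_{i+1}=b$, raise $x_i$ within $[b,0.009]$. This step has $\delta f\ge0.2s_i$ and $\delta m\le6\,\delta f$.*

*In each case $\delta m\le-g^Ts$.*

Proof. In each case the Hessian, restricted to the moving components, is strictly diagonally dominant with positive diagonal. So the restricted model is strictly convex, which gives $\delta m\le-g^Ts$. It remains to check that $\ell_i(y)\le0$ for each moving component.

(a) By (2.2), $\ell_{j+1}(y)/200\le1.006x_j-x_j^2-0.01$, which is negative for $x_j\ge1$.

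(b) By (2.2), each moving component satisfies

$$\ell_i(y)/200\le1.02y_i-0.01+x_{i-1}(x_{i-1}-2y_{i-1}).$$

For $i=j+1$ the last term is $-K^2$, while $y_i\le K^2/200$. For the others $y_{i-1}=200y_i$, so the last term is at most $10^{-4}-2y_i$.

(c) As a function of $v=x_i$ alone, $f$ has derivative $200v+400v^3-2.005$. On $[b,0.009]$ this is convex and lies in $[-1.005,-0.2]$. Its linearization lies below it, so $\ell_i(y)<0$. The range of the derivative gives the bounds on $\delta f$ and $\delta m$. ∎

LEMMA 3.6. *Suppose that $x_i\ge1$ for $i\le j$ and $0\le x_i\le1$ for $i>j$. Put $E=\sum_{i<j}f_i(x)$ and $\psi_i=e_i^2(1+e_i)^2$. If $0<S\le E/6000-\psi_j$, there is a corner step with $\delta m\le\delta f=S$. It changes only components with index below $j$, and keeps them at least 1.*

Proof. For $i<j$ we have $x_{i+1}-x_i^2=e_{i+1}-e_i(1+x_i)$, a difference of nonnegative numbers. Hence $f_i\le100\psi_{i+1}+401\psi_i$.

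If $e_i>0$, then $e_i\le u_i=1.1^{-|i-p|}e_p$ for some peak $p$, and so $\psi_i\le1.1^{-2|i-p|}\psi_p$. By (2.6),

$$E\le501\sum_i\psi_i\le6000\sum_{p\text{ peak}}\psi_p .$$

No peak exceeds $j$. So the peaks below $j$ of one parity have $\sum\psi_p\ge S/2$.

Lower each of these by $\lambda e_p/16$, where $0<\lambda\le1$. By Lemma 2.5 this is a corner step, and for $\lambda=1$ it has $\delta m\ge(60/16)(S/2)>S$. The second derivative of $f$ in $x_p$ decreases as $x_p$ is lowered, so $\delta f\ge\delta m$ for every $\lambda$. By continuity, some $\lambda$ gives $\delta f=S$. ∎

**3.7. The long-step schedule.** *Suppose that $K^{18}\le\min\{n,1/\mu\}$. The current point is denoted by $x$.*

1. *Step from $0$ to $(1,b,\dots,b,0)$, and set $j=1$.*
2. *While $x_j<K^3$, push $x_{j+1}$ to $1.005x_j$ and increase $j$ by one. Then push $x_{j+1}$ to $K$ and increase $j$ by one. Combine each push with a relaxation of all components of even index $i$, $n/2<i<n-1$. Raise these by a common amount, chosen so that the relaxation alone lowers $f$ by $K^{14}$.*
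3. *While $j<n-1$, make a jump with $l=\min(L,n-1-j)$. If the jump alone raises $f$ by $U$, combine it with the step of Lemma 3.6 for $S=U+1/2$. Increase $j$ by $l$.*
4. *Raise $x_n$ to 1.*
5. *Apply Lemma 3.6 with $j=n$ and $S=f(x)/6000$ until $f(x)\le\epsilon^2/4$.*

LEMMA 3.8. *For $0<\epsilon\le1/2$, Schedule 3.7 is well defined and consists of corner steps with $r_k>\mu$. It ends within $\epsilon/2$ of $\mathbf 1$ in the maximum norm after $O(L+n/L+\log(n/\epsilon))$ iterations.*

Proof. We use $K\ge200$, $n\ge K^{18}$ and $\mu\le K^{-18}$ throughout.

*Step 1.* At the origin the model is separable and strictly convex, with minimizer $(1,1/101,\dots,1/101,0)$. So the step is a corner step. It has $\delta m\le1+0.01n$ and $\delta f\ge0.007(n-2)-99$. Hence $r>1/2$.

*Step 2.* There are at most $2+3\log K/\log1.005$ pushes. This number is $O(L)$ and is less than $K^2$. So the pushes stay well within the first half of the chain, separated from the relaxations.

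At least $n/5$ components are relaxed. By Lemma 3.5(c) they can supply a total decrease of $0.2\cdot0.004\cdot n/5>K^{16}$ before reaching $0.009$. This is enough for all the pushes.

No component exceeds $1.005K^3$. Hence a push alone raises $f$ by at most $202(1.005K^3)^4\le K^{14}-1$, and has $-g^Ts\le K^{11}$. The combined step has $\delta f\ge1$ and $\delta m\le6K^{14}+K^{11}\le K^{15}$. So $r>\mu$.

*Step 3.* A jump changes only $f_j,\dots,f_{j+l}$. Before it, these total at most $101K^4+2L$. After it, each is at most $101K^8$, and each of the last two is at least $100(K^2-K)^2\ge99K^4$. Thus $0<U\le K^{10}$.

We check by induction that Lemma 3.6 applies. At the end of step 2 we have $x_{j-1}\ge K^3$ and $x_j=K$, so $E\ge99K^{12}$. Each iteration of step 3 lowers $f$ by exactly $1/2$. It also removes from $\sum_{i>j}f_i$ at least one term, of size at least $0.98$, and leaves the remaining terms unchanged. Therefore

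$$E+f_j=f-\sum_{i>j}f_i$$

never decreases. Since $f_j\le101K^4$, we always have $E\ge98K^{12}$. As $\psi_j\le K^4$,

$$E/6000-\psi_j\ge K^{11}>U+1/2 ,$$

as required.

The two parts of the step are separated by the fixed component $x_j$. The jump has $-g^Ts\le(201K^2+3L)K^2\le K^6$. So the combined step has $\delta f=1/2$ and $\delta m\le K^6+U+1/2\le K^{11}$, and $r>\mu$. There are at most $\lceil n/L\rceil$ such iterations.

*Step 4.* As a function of $x_n$, $f$ equals $100(x_n-K^2)^2$ plus a constant. So this is a corner step with $r=1$.

*Step 5.* Now all components are at least 1 and $x_n=1$. Thus $E=f$ and $\psi_n=0$. Each iteration has $r\ge1$ and multiplies $f$ by $1-1/6000$. Since $f<n$, at most $O(\log(n/\epsilon))$ iterations are needed. At the end $|x_i-1|\le\sqrt{f(x)}\le\epsilon/2$ for $i<n$. ∎

THEOREM 3.9. *Fix $\epsilon\in(0,1/2]$. There are positive constants $c$ and $C_\epsilon$ such that, for all $n\ge2$ and $\mu\in[0,1/2]$,*

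$$\frac{c\,n}{\log\min\{n,1/\mu\}}\le N(n,\mu,\epsilon)\le\frac{C_\epsilon\,n}{\log\min\{n,1/\mu\}} .$$

Proof. The runs of Definition 3.1 satisfy Assumption 2.2, so the lower bound is Corollary 2.8(c).

Let $M=\min\{n,1/\mu\}\ge2$. If $M<200^{18}$, the upper bound follows from Lemma 3.4. Otherwise take $L=\lfloor\log M/(18\log200)\rfloor\ge1$ in Lemma 3.8. Then $L$ has order $\log M$. Since $\log M\le\log n$, the term $n/L$ dominates, up to a constant depending on $\epsilon$. ∎

## 4. Conclusions

With exact steps and a fixed positive acceptance threshold, no update mechanism for the radii removes the linear growth of the iteration count on $(P)$ from the origin. For $n=1000$, no such algorithm can reduce the count of 1766 in [13] by a factor of four, even if it accepts every decrease.

Accepting every decrease does improve the best possible order, from $n$ to $n/\log n$. This gain is asymptotic only. Schedule 3.7 needs enormous $n$ and is not a practical method, and Corollary 2.8(b) leaves little room for any such gain at realistic sizes.

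The bounds depend on the use of quadratic models. At the origin, the third order Taylor polynomial of $f$ is

$$\sum_{i<n}\big[100(s_{i+1}-s_i^2)^2-100s_i^4+(1-s_i)^2\big].$$

Its minimizer over the unit box is $\mathbf 1$, so one step with that model solves the problem.

We have not treated arbitrary trial steps, which the theory of the doubly-constrained algorithm permits, or starting points without a tail of small components. It also remains open whether the bound $A$ can be removed from Theorem 2.10, and what the best constant in Corollary 2.8(a) is.
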